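# How much of the random feature matrix must be read? The complexity of learning $\mathcal F_{p,\pi}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random feature models can learn the $\mathcal F_{p,\pi}$ spaces for every $p>1$, and their training starts by evaluating every feature at every input. We ask how many of these evaluations are needed to reach error $\epsilon$, in the worst case over bounded features.

- **Noiseless learning in $L^q$.** The complexity is of order $\epsilon^{-\max\{4,p',q\}}$ whenever $\max\{p',q\}\ne4$, where $p'=p/(p-1)$. For $p\le2\le q$, the feature matrix has $\epsilon^{-p'-q}$ entries. In $L^2$, every $p>4/3$ is as cheap as the kernel case $p=2$, and the exact order at $p=4/3$ is $\epsilon^{-4}\log(1/\epsilon)$.
- **Noisy learning in $L^2$.** For $p\neq4/3$, noise of variance $\sigma^2$ multiplies the complexity by $1+\sigma^2/\epsilon^2$.

In the remaining borderline cases our bounds differ by one logarithm. The upper bounds come from one online algorithm, which also uses the optimal numbers of samples and features. The lower bounds hold for all adaptive learners and arbitrary predictors.

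## 1 Introduction

Let $\phi:\mathcal X\times\mathcal V\to[-1,1]$ be a feature function and $\pi$ a distribution on the weights. We consider targets

$$f^*(x)=\int_{\mathcal V}a(v)\phi(x,v)\,d\pi(v),\qquad \|a\|_{L^p(\pi)}\le1. \tag{1}$$

They form the unit ball of $\mathcal F_{p,\pi}$. This is a reproducing kernel Hilbert space (RKHS) when $p=2$, and it grows as $p$ decreases. A random feature model (RFM) [18] draws $v_1,\dots,v_m\sim\pi$ and fits a linear model to the $n\times m$ matrix $(\phi(x_i,v_j))$.

Chen, Long and Wu [6] related the rows and columns of this matrix: estimating $\mathcal F_{p,\pi}$ in $L^q$ is equivalent to approximating a conjugate $\mathcal F_{q'}$ space in $L^{p'}$. They deduced that RFMs learn $\mathcal F_{p,\pi}$ efficiently for all $p>1$. Their estimator needs about $\epsilon^{-p'}$ features, however, so its cost exceeds that of the kernel case by a power of $1/\epsilon$ as soon as $p<2$.

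Their duality counts rows and columns separately, whereas an algorithm pays for entries. This suggests the following question.

> How many entries $\phi(x_i,v)$ must be read to learn $\mathcal F_{p,\pi}$? In particular, is there a price for leaving the kernel regime?

### 1.1 Our contributions

In Section 3 we show that there is no price until $p$ reaches $4/3$. The table lists the exponent of $1/\epsilon$ in the number of evaluations, for $1<p\le2\le q<\infty$. The first two rows refer to a feature matrix of the smallest admissible size.

| Method | noiseless, $L^q$ | $\sigma\asymp1$, $L^2$ |
|---|---|---|
| whole matrix, as in [6] | $p'+q$ | $4+p'$ |
| known entry-sampling methods | $2+\max\{p',q\}$ [15] | $4+p'$ [9] |
| **this paper (upper and lower bound)** | $\max\{4,p',q\}$ | $2+\max\{4,p'\}$ |

In Section 4 we construct the algorithm. It decides online how often each neuron is evaluated, and it discards a sample as soon as the residual there appears small. Its running time is within a logarithm of its evaluation bound.

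In Section 5 we prove the lower bounds. A single distribution of feature correlations, with tail exponent 4, turns out to be hard for every $p$. An inequality for sequential coin tossing then gives both the threshold $4/3$ and the logarithm at the threshold.

### 1.2 Related work

**Learning $\mathcal F_{p,\pi}$.** Polynomial guarantees for $p>1$ were proved by Celentano, Misiakiewicz and Montanari [3] and sharpened in [6]. Both use the whole feature matrix. For $p=2$, the bounds of Rudi and Rosasco [19] already give $\tilde O(\epsilon^{-6})$ evaluations under noise, so our exponents are an improvement only when $(p,q)\ne(2,2)$. The recent papers [10, 16] study approximation of $L^p$-type ReLU spaces in fixed dimension, where the resource is the number of neurons.

**Learning from few entries.** Charging for each observed number is the viewpoint of information-based complexity [20]. Kernel evaluations are counted in [4]. Regression with partially observed attributes is studied in [5, 9]; Hazan and Koren [9] reach excess risk $\epsilon^2$ over an $\ell^1$ ball with $\tilde O(m\epsilon^{-4})$ attributes. Sublinear solvers for matrix games [7, 8, 15] read $\tilde O((n+m)\epsilon^{-2})$ entries. For random features, we replace this by $n+m+\epsilon^{-4}$ away from the thresholds.

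**Borrowed techniques.** Mirror descent with sampled coordinates, and the unbiased estimate of the residual, follow [5, 7, 9]. Our potential joins the inverse-square potential of [1] to the exponential one of [14]; hybrids of this kind appear in [21]. We also use the multilevel principle [11] and Maurey's sampling argument [17]. The noiseless hard instance is modelled on the one-coin crowdsourcing model [13], and adaptive search for biased coins is studied in [12]. The noisy lower bounds use Assouad's method and the change of measure of [2].

### 1.3 Organization

Section 2 defines the cost model and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds. Auxiliary proofs are in the appendices.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|_{q,\rho}$ for the $L^q(\rho)$ norm, $[m]=\{1,\dots,m\}$ and $z_+=\max\{z,0\}$. Constants in $\lesssim,\gtrsim,\asymp$ depend only on $p$ and $q$, and $\epsilon$ is always smaller than such a constant. Put

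$$\kappa=1+\frac{\sigma^2}{\epsilon^2},\qquad
\Gamma_\beta(\epsilon)=\begin{cases}\epsilon^{-4},&\beta<4,\\ \epsilon^{-4}\log(1/\epsilon),&\beta=4,\\ \epsilon^{-\beta},&\beta>4.\end{cases}$$

**Instances.** An instance consists of $\phi$ with $|\phi|\le1$, distributions $\pi$ on $\mathcal V$ and $\rho$ on $\mathcal X$, a target (1), and a centered noise law of variance at most $\sigma^2$. Samples are i.i.d., with $x_i\sim\rho$ and $y_i=f^*(x_i)+\xi_i$. The noise is independent of the inputs.

**Learners.** A learner is a randomized adaptive procedure that knows $\phi$ and $\pi$. It accesses the data through two operations of unit cost:

1. request a new sample and see its label $y_i$;
2. choose a requested sample $i$ and any $v\in\mathcal V$, and see $\phi(x_i,v)$.

It may output any function $\hat f$ on $\mathcal X$. It is *successful* if, on every instance, $\|\hat f-f^*\|_{q,\rho}\le\epsilon$ with probability at least $3/4$.

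**Definition 2.1.** The complexity $\mathrm{comp}_{p,q}(\epsilon,\sigma)$ is the least $Q$ such that some successful learner never performs more than $Q$ operations.

Our algorithm needs less than this model allows. It uses $\pi$ only to draw weights, and $\phi$ only through operation 2.

## 3 The complexity of learning $\mathcal F_{p,\pi}$

### 3.1 The noiseless setting

**Theorem 3.1.** For $1<p\le\infty$ and $1\le q<\infty$,

$$\Gamma_{p'}(\epsilon)+\epsilon^{-q}\ \lesssim\ \mathrm{comp}_{p,q}(\epsilon,0)\ \lesssim\ \Gamma_{p'}(\epsilon)+\Gamma_q(\epsilon).$$

The two sides have the same order unless $q=4$ and $p>4/3$, when they differ by $\log(1/\epsilon)$. In particular,

$$\mathrm{comp}_{p,2}(\epsilon,0)\asymp\begin{cases}\epsilon^{-4},&p>4/3,\\ \epsilon^{-4}\log(1/\epsilon),&p=4/3,\\ \epsilon^{-p/(p-1)},&1<p<4/3.\end{cases}$$

The duality of [6] acts on the indices by $(p,q)\mapsto(q',p')$, and the exponent $\max\{4,p',q\}$ is invariant under this map. It equals 4 throughout the region $p\ge4/3$, $q\le4$. Thus learning $\mathcal F_{\infty,\pi}$ in $L^1$ is, up to one logarithm, as hard as learning $\mathcal F_{4/3,\pi}$ in $L^4$.

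The following heuristic explains the threshold; the proofs do not use it. If $\|f^*\|_{2,\rho}=\epsilon$, the correlations $t(v)=\langle f^*/\epsilon,\phi(\cdot,v)\rangle_\rho$ satisfy $\|t\|_{p',\pi}\ge\epsilon$. Suppose that a fraction $(\epsilon/t)^{p'}$ of the features have correlation $t$. One needs $t^{-2}$ such features, and testing a candidate takes $t^{-2}$ evaluations. The total is $\epsilon^{-p'}t^{p'-4}$. It is largest at $t=\epsilon$ if $p'<4$, and at $t=1$ if $p'>4$.

### 3.2 The noisy setting

**Theorem 3.2.** For $1<p\le\infty$ and every $\sigma\ge0$,

$$\Gamma_{p'}(\epsilon)+\kappa\,\epsilon^{-\max\{4,p'\}}\ \lesssim\ \mathrm{comp}_{p,2}(\epsilon,\sigma)\ \lesssim\ \kappa\,\Gamma_{p'}(\epsilon).$$

The bounds match for all $p\ne4/3$. For $\sigma\asymp1$ and $p>4/3$, our algorithm attains excess risk $O(n^{-1/2})$ from $n$ samples with $O(n^{3/2})$ evaluations. For $4/3<p<2$, the estimator in [6] reads about $n^{1+p'/4}$ entries.

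### 3.3 Comparison with fixed evaluation patterns

Choosing a smaller feature matrix cannot produce these savings.

**Proposition 3.3.** Let $1<p\le2\le q<\infty$, and assume $\sigma=0$ or $q=2$. If a successful learner uses at most $n$ samples and $m$ distinct weights, then $n\gtrsim\kappa\epsilon^{-q}$ and $m\gtrsim\epsilon^{-p'}$.

Call a learner *oblivious* if it chooses the pairs $(i,v)$ to be evaluated before seeing any data. Its pattern of entries need not be a rectangle.

**Proposition 3.4.** Let $1<p<2$, $q=2$ and $\sigma=0$. Every successful oblivious learner has cost

$$Q\gtrsim\epsilon^{-4-\frac{2(p'-2)}{p'+2}}\big/\log(1/\epsilon).$$

Hence, for $4/3<p<2$, the cost of the kernel case is attainable, but only adaptively.

## 4 Upper bounds

In this section $1<p\le2\le q<\infty$, either $\sigma=0$ or $q=2$, and $\epsilon=2^{-I}$ for an integer $I$.

### 4.1 The algorithm

**Neurons.** For $0\le\ell\le I$ let $m_\ell=\lceil\epsilon^{-2}2^{\ell(p'-2)}\rceil$. Draw $m=m_I=\lceil\epsilon^{-p'}\rceil$ independent weights $v_j\sim\pi$. Let $\ell(j)=\min\{\ell:j\le m_\ell\}$, and set

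$$s_j=2^{\ell(j)},\qquad Z=\sum_{\ell=0}^I4^{-\ell}m_\ell\asymp\epsilon^2\Gamma_{p'}(\epsilon),\qquad c_j=\max\Big\{\frac1Z,\frac1{m_{\ell(j)}}\Big\}.$$

**Potential.** Let $u(z)=(1-z)^{-2}$ for $z\le0$ and $u(z)=e^{2z}$ for $z\ge0$. Define

$$\Psi_j(z)=c_j\big[u(z-s_j)+u(-z-s_j)\big],\qquad \Phi(\theta)=\sum_{j=1}^m\Psi_j(\theta_j).$$

The state $\theta\in\mathbb R^m$ starts at $0$. It determines the network $f_w=\sum_jw_j\phi(\cdot,v_j)$ through $w_j=\Psi_j'(\theta_j)$. Since $0<u'\le2u$,

$$\|w\|_1\le2\Phi(\theta),\qquad \Phi(0)\le2\sum_{\ell=0}^I 4^{-\ell}m_\ell\Big(\frac1Z+\frac1{m_\ell}\Big)<5. \tag{2}$$

Neuron $j$ will be evaluated at a rate proportional to $\Psi_j(\theta_j)$. A neuron with a large threshold $s_j$ therefore costs little until $|\theta_j|$ approaches $s_j$.

**Probes.** A *probe* of a sample $(x,y)$ draws $j$ with probability $|w_j|/\|w\|_1$ and returns $y-\|w\|_1\operatorname{sgn}(w_j)\phi(x,v_j)$. If $w=0$ it returns $y$. A probe costs at most one evaluation and has mean $y-f_w(x)$.

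**Rounds.** Let $R=R(p,q)$ be a large integer, fixed in the proof, and set

$$\gamma=\frac1{400R\kappa},\qquad\eta=\frac{\epsilon}{90R\sqrt\kappa},\qquad\gamma_0=\gamma(6R)^{2-q},\qquad n=\Big\lceil\frac1{\gamma_0\epsilon^q}\Big\rceil.$$

Perform the following steps in each round $k=0,\dots,n-1$.

1. If $\Phi(\theta)>R$, abort. Otherwise request a sample $(x,y)$.
2. *Screening, only if $q>2$.* Draw $\omega$ uniformly from $[0,1]$. For $i=0,\dots,I$ in turn, let $\hat r_i$ be the average of $9R^24^i$ new probes. End the round as soon as
$$\omega>\Big(\frac{|\hat r_i|+2^{-i}}{6R}\Big)^{q-2}.$$
3. Let $\hat r$ be the average of $9R^2\epsilon^{-2}$ new probes. Let $g$ be $\gamma\hat r$ clipped to $[-\frac14,\frac14]$.
4. *Update.* Select each $j$ independently with probability $P_j=1-\exp(-|g|Z\Psi_j(\theta_j)/\eta)$. For each selected $j$, add $g\phi(x,v_j)/P_j$ to $\theta_j$.

**Output.** Choose a round $k_0$ uniformly in advance. At its start, draw $\epsilon^{-2}$ indices as in a probe. Let $\hat f$ be the average of the functions $\|w\|_1\operatorname{sgn}(w_j)\phi(\cdot,v_j)$ so obtained, with $\hat f=0$ if $w=0$.

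**Theorem 4.1.** The algorithm uses at most $n\asymp\kappa\epsilon^{-q}$ samples and $m\asymp\epsilon^{-p'}$ weights. With probability at least $4/5$, it returns a network of width at most $\epsilon^{-2}$ with

$$\|\hat f-f^*\|_{q,\rho}\lesssim\epsilon,\qquad \text{at cost}\ \lesssim\kappa\big(\Gamma_{p'}(\epsilon)+\Gamma_q(\epsilon)\big).$$

To obtain the upper bounds in Theorems 3.1 and 3.2, decrease $\epsilon$ by a constant factor and halt when the budget is exceeded. The cases $p>2$ and $q<2$ reduce to $p=2$ and $q=2$ by monotonicity of norms. By Proposition 3.3, both $n$ and $m$ have optimal order.

*Running time.* Store the numbers $|w_j|$ and $\Psi_j(\theta_j)$ in two binary sum trees. To carry out Step 4, draw a Poisson number of indices, with mean $|g|Z\Phi/\eta$, from the distribution $\Psi_j/\Phi$, and remove repetitions. The proof below bounds the expected number of these draws. The expected number of real arithmetic operations is thus $O(\log(1/\epsilon))$ times the cost bound.

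### 4.2 Analysis

We need three lemmas, proved in Appendix A. Their constants do not depend on $R$.

**Lemma 4.2 (Comparator).** There is $C_1=C_1(p,q)$ such that, with probability at least $19/20$ over the weights, some $w^*\in\mathbb R^m$ satisfies

$$\|f_{w^*}-f^*\|_{q,\rho}\le C_1\epsilon,\qquad\|w^*\|_1\le C_1,\qquad\langle w^*,\theta\rangle\le\tfrac12\Phi(\theta)+C_1\quad\text{for all }\theta\in\mathbb R^m.$$

**Lemma 4.3 (Update).** Fix $\theta$, $x$ and $|g|\le1/4$, and let $\theta^+$ be the result of Step 4. Then $\mathbb E\theta_j^+=\theta_j+g\phi(x,v_j)$ and

$$\mathbb E\Phi(\theta^+)\le\Phi(\theta)+gf_w(x)+90\,\Phi(\theta)\,(g^2+\eta|g|).$$

The expected number of evaluations is at most $|g|Z\Phi(\theta)/\eta$.

**Lemma 4.4 (Screening).** Let $q>2$, $\sigma=0$ and $\Phi(\theta)\le R$. Fix $x$ and put $r=f^*(x)-f_w(x)$. There are $c,C>0$, depending only on $q$, such that stage $i$ of Step 2 is passed with probability at most $C(6R)^{2-q}(|r|+2^{-i})^{q-2}$. Moreover, the probability $\alpha$ of reaching Step 3 satisfies

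$$c\,|r|^{q-2}\le(6R)^{q-2}\alpha\le C(|r|+\epsilon)^{q-2}. \tag{3}$$

When $q=2$ we have $\alpha=1$, so (3) holds in that case too.

*Proof of Theorem 4.1.* Condition on weights for which Lemma 4.2 holds, and put

$$V(\theta)=\Phi(\theta)-\langle w^*,\theta\rangle+C_1\ge\tfrac12\Phi(\theta).$$

**Step 1: Drift.** Assume $R\ge C_1$ and consider a round with $\Phi(\theta)\le R$. Condition on $x$, and write $r=(f^*-f_w)(x)$ and $e=(f^*-f_{w^*})(x)$. By (2), $|e-r|\le3R$.

Given that Step 3 is reached, $\mathbb E\hat r=r$ and $\mathbb E\hat r^2\le r^2+\kappa\epsilon^2$. Here we use that screening occurs only for noiseless labels. Clipping gives $|g|\le\gamma|\hat r|$ and $|g-\gamma\hat r|\le\gamma^2\hat r^2$, because $(z-\frac14)_+\le z^2$. By Lemma 4.3, the increment of $V$ satisfies

$$\begin{aligned}
\mathbb E[\Delta V\mid x]&\le\gamma\alpha\big[re-r^2+93R\gamma(r^2+\kappa\epsilon^2)+90R\eta(|r|+\sqrt\kappa\,\epsilon)\big]\\
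&\le\gamma\alpha\big[re-r^2+\tfrac14(r^2+\epsilon^2)+\epsilon|r|+\epsilon^2\big]\\
&\le\gamma\alpha\big[-\tfrac14r^2+e^2+3\epsilon^2\big].
\end{aligned}$$

Apply the lower bound in (3) to the negative term and the upper bound to the others. Young's inequality bounds $(|r|+\epsilon)^{q-2}(e^2+3\epsilon^2)$ by an arbitrarily small multiple of $|r|^q$ plus a multiple of $|e|^q+\epsilon^q$. Integrating over $x$ gives

$$\mathbb E[\Delta V]\le\gamma_0\big(C_2\epsilon^q-c_0\|f_w-f^*\|_{q,\rho}^q\big), \tag{4}$$

where $c_0,C_2>0$ depend on $p,q$ but not on $R$.

**Step 2: Stopping.** Let $\theta^k$ be the state after $k$ rounds, and let $E_k$ be the corresponding value of $\|f_w-f^*\|_{q,\rho}^q$. Let $T$ be the first $k$ with $\Phi(\theta^k)>R$, capped at $n$. Sum (4) over $k<T$. Using (2) and $n\gamma_0\epsilon^q\le2$, we get

$$\tfrac12\mathbb E\Phi(\theta^T)+c_0\gamma_0\,\mathbb E\sum_{k<T}E_k\le5+C_1+2C_2=:C_3.$$

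Now fix $R=\lceil40C_3\rceil$. Then

$$\mathbb P(T<n)\le\frac1{20},\qquad\mathbb E\sum_{k<T}E_k\lesssim n\epsilon^q\asymp\kappa. \tag{5}$$

**Step 3: Error.** By (5), $\mathbb E[E_{k_0}\mathbf 1_{k_0<T}]\lesssim\epsilon^q$. On $\{k_0<T\}$, given the state, $\hat f(x)$ is an average of $\epsilon^{-2}$ independent variables with mean $f_w(x)$, each bounded by $2R$. Hoeffding's inequality therefore yields $\mathbb E[\|\hat f-f^*\|_{q,\rho}^q\mathbf 1_{k_0<T}]\lesssim\epsilon^q$.

**Step 4: Cost.** Given $x$, Lemma 4.4 bounds the expected cost of the first three steps of a round by a constant times

$$\sum_{i=0}^I4^i(|r|+2^{-i})^{q-2}\lesssim\epsilon^{-2}|r|^{q-2}+\sum_{i=0}^I2^{i(4-q)}\lesssim\Gamma_q(\epsilon)(|r|+\epsilon)^q.$$

For $q=2$ this bound is immediate. By Lemma 4.3 and (3), the expected cost of the update is at most

$$\frac{ZR}\eta\,\gamma\alpha\sqrt\kappa\,(|r|+\epsilon)\lesssim\frac Z\epsilon(|r|+\epsilon)^{q-1}\lesssim\Gamma_{p'}(\epsilon)(|r|+\epsilon)^q.$$

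Summing over $k<T$ and using (5), the expected total cost is $\lesssim\kappa(\Gamma_{p'}(\epsilon)+\Gamma_q(\epsilon))$.

Finally, apply Markov's inequality at level $1/20$ to the error and to the cost. Together with Lemma 4.2 and (5), the failure probability is at most $4/20$. ∎

## 5 Lower bounds

Unless stated otherwise, we take $\mathcal X=\{\pm1\}^M$, $\mathcal V=[M]$ with $\pi$ uniform, and $\phi(x,j)=x_j$. An evaluation then reads one bit of one input. Since $x_j=(x_j)_+-(-x_j)_+$, the same bounds hold for ReLU features after halving the target. In sufficiently high dimension they therefore bound the running time of any algorithm with bitwise access to the inputs.

### 5.1 The noiseless case

For an integer $L\ge2$ put $\delta=16^{-L}/5$. Define a symmetric distribution $\nu$ by

$$\nu(\{t\})=\delta t^{-4}\qquad\text{for }t=\pm2^{-\ell},\ 2\le\ell\le L.$$

The remaining mass, which exceeds $1/2$, is placed at $0$. A *coin of bias $t$* produces independent signs with mean $t$. The next lemma is proved in Appendix B.1.

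**Lemma 5.1.** Toss a coin of bias $t\sim\nu$ until a bounded stopping time $N$, and let $\hat t$ be the posterior mean of $t$. Then $\mathbb E\hat t^{\,2}\le416\,\delta\,\mathbb EN$.

The constant does not depend on the number of scales $L$. So the information gained per toss is controlled by the weak $L^4$ norm of $t$, which is of order $\delta^{1/4}$. The size of the target will instead be the $L^{p'}$ norm of $t$. At $p'=4$, the gap between these two norms produces the logarithm.

**Proposition 5.2.** For $1<p\le\infty$, $\mathrm{comp}_{p,1}(\epsilon,0)\gtrsim\Gamma_{p'}(\epsilon)$.

*Proof.* Put $h=\frac12\|t\|_{p',\nu}$, so that $(2h)^{p'}=2\delta\sum_{\ell=2}^L2^{\ell(4-p')}$. Thus $h$ has order $\delta^{1/4}$, $(\delta L)^{1/4}$ or $\delta^{1/p'}$, according as $p'<4$, $p'=4$ or $p'>4$. Take the largest $L$ with $h\ge20\epsilon$. Then $h\asymp\epsilon$ and $1/\delta\asymp\Gamma_{p'}(\epsilon)$. Fix a successful learner of cost $Q$. We let $M\to\infty$ with $Q$ and $L$ fixed.

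**Step 1: The instance.** Draw $t_1,\dots,t_M$ independently from $\nu$. Let $\rho$ be the law of $x=\varsigma z$, where $\varsigma$ is a fair sign and the $z_j$ are independent signs with means $t_j$. Define

$$a(t)=\tfrac12\operatorname{sgn}(t)\Big(\frac{|t|}{2h}\Big)^{p'-1},\qquad f^*(x)=\frac1M\sum_{j=1}^Ma(t_j)x_j.$$

We have $\|a\|_{p,\nu}=1/2$ and $\int a(t)\,t\,d\nu=h$. By the law of large numbers, $f^*$ satisfies (1) with probability $1-o(1)$. For a fresh input $x_0=\varsigma_0z_0$, the same law gives $f^*(x_0)-\varsigma_0h\to0$ in probability.

If $\|\hat f-f^*\|_{1,\rho}\le\epsilon$, then $|\hat f-f^*|\le h/2$ on a set of $\rho$-measure at least $0.9$. Hence

$$\mathbb P\big(\operatorname{sgn}\hat f(x_0)=\varsigma_0\big)\ge0.675-o(1). \tag{6}$$

**Step 2: Reduction to coins.** Write the possible training inputs as $x_i=\varsigma_iz_i$ for $i\in[Q]$. The columns $\mathbf c_j=(t_j,z_{0j},\dots,z_{Qj})$ are i.i.d. Their law $\lambda$ has finite support, does not depend on $M$, and is invariant under $\mathbf c\mapsto-\mathbf c$.

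Let $H$ be the histogram of the unordered pairs $\{\mathbf c_j,-\mathbf c_j\}$. Since $a$ is odd, each label $y_i$ is a function of $H$ and $\varsigma_i$. Reveal $H,\varsigma_1,\dots,\varsigma_Q$ to the learner. Given $H$, the pairs appear in uniformly random order, and the signs of the columns are independent and fair.

Call a column *opened* once it has been evaluated at a training input. Two facts follow.

- The entries of $x_0$ in unopened columns are independent fair signs. They are independent of $\varsigma_0$, the revealed data and the opened columns, so they can be replaced by internal randomness.
- Whichever indices the learner chooses, the opened columns are successive draws from $H$ without replacement, with fresh signs. There are at most $Q$ of them, and $H/M$ converges in probability. Up to $o(1)$ in total variation, they are therefore i.i.d. with law $\lambda$ and independent of $H$.

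In the limiting experiment the learner makes at most $Q$ adaptive tosses of coins with independent biases drawn from $\nu$. It then sees one further toss of each opened coin, multiplied by $\varsigma_0$, and guesses $\varsigma_0$.

**Step 3: Guessing the sign.** Let $N_j$ be the number of training tosses of the $j$-th coin, and $\hat t_j$ its posterior mean after training. The likelihood factorizes, so the biases are independent under the posterior. Given $\varsigma_0=\pm1$, the final observations are thus independent signs with means $\pm\hat t_j$. These two product laws have Hellinger affinity $\prod_j(1-\hat t_j^{\,2})^{1/2}$. Their total variation distance is therefore at most $(\sum_j\hat t_j^{\,2})^{1/2}$.

Conditionally on the other coins and all auxiliary randomness, $N_j$ is a stopping time for coin $j$. By Lemma 5.1 and $\sum_jN_j\le Q$, the guess is correct with probability at most $\frac12+\frac12\sqrt{416\,\delta Q}$. Comparison with (6) gives $Q\gtrsim1/\delta$. ∎

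**The term $\epsilon^{-q}$.** Take $\mathcal X=\{0,1\}$, $\phi(x,v)=x$, $\rho(\{1\})=(2\epsilon)^q$ and $f^*(x)=\pm x$. The two targets are $4\epsilon$ apart in $L^q$, and they produce the same data unless some $x_i=1$. A successful learner with $n$ samples thus satisfies $\frac34\le\frac12+\frac12n(2\epsilon)^q$, that is,

$$n\ge\tfrac12(2\epsilon)^{-q}. \tag{7}$$

Together with Proposition 5.2, this completes the proof of Theorem 3.1.

### 5.2 The noisy case

Zero noise is admissible for every $\sigma$, so Proposition 5.2 still applies. Theorem 3.2 and Proposition 3.3 then follow from (7) and the next result, proved in Appendix B.2.

**Proposition 5.3.** Let $1<p\le\infty$ and $q\ge2$. A successful learner with cost $Q$, at most $n$ samples and at most $m$ distinct weights satisfies

$$Q\gtrsim\sigma^2\epsilon^{-6}+\sigma^2\epsilon^{-2-p'},\qquad n\gtrsim\sigma^2\epsilon^{-4},\qquad m\gtrsim\epsilon^{-p'}.$$

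The proof uses Laplace noise; recall that the complexity is a worst case over noise laws. Proposition 3.4 is proved in Appendix B.3. There, a single hidden feature acts as noise on every sample at which it is not evaluated.

## 6 Conclusion

Measured in feature evaluations, the range of spaces that are as cheap to learn as an RKHS extends from $p=2$ down to $p>4/3$. Reaching this cost for $p<2$ requires adaptive evaluations. Without noise and away from the thresholds, the optimal cost is the sum of the number of samples, the number of features and $\epsilon^{-4}$.

A factor $\log(1/\epsilon)$ remains undetermined in two cases: noiseless learning with $q=4$ and $p>4/3$, and noisy learning with $p=4/3$ and $\sigma\gg\epsilon$. We have not determined the noisy complexity for $q\ne2$, or the exact exponent for oblivious learners.

## References

[1] J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. *JMLR* 11, 2010.

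[2] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32, 2002.

[3] M. Celentano, T. Misiakiewicz and A. Montanari. Minimum complexity interpolation in random features models. arXiv:2103.15996.

[4] N. Cesa-Bianchi, Y. Mansour and O. Shamir. On the complexity of learning with kernels. *COLT*, 2015.

[5] N. Cesa-Bianchi, S. Shalev-Shwartz and O. Shamir. Efficient learning with partially observed attributes. *JMLR* 12, 2011.

[6] H. Chen, J. Long and L. Wu. A duality framework for analyzing random feature and two-layer neural networks. *Ann. Statist.*; arXiv:2305.05642.

[7] K. Clarkson, E. Hazan and D. Woodruff. Sublinear optimization for machine learning. *J. ACM* 59, 2012.

[8] M. Grigoriadis and L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Oper. Res. Lett.* 18, 1995.

[9] E. Hazan and T. Koren. Linear regression with limited observation. *ICML*, 2012.

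[10] J. He and Z. Tian. Sharp Sobolev sandwich and approximation rates of Radon-domain $L^p$ ridge integral spaces for ReLU$^k$ networks. arXiv:2606.24795.

[11] S. Heinrich. Monte Carlo complexity of global solution of integral equations. *J. Complexity* 14, 1998.

[12] K. Jamieson, D. Haas and B. Recht. The power of adaptivity in identifying statistical alternatives. *NeurIPS*, 2016.

[13] D. Karger, S. Oh and D. Shah. Budget-optimal task allocation for reliable crowdsourcing systems. *Oper. Res.* 62, 2014.

[14] J. Kivinen and M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Inform. Comput.* 132, 1997.

[15] T. Li, C. Wang, S. Chakrabarti and X. Wu. Sublinear classical and quantum algorithms for general matrix games. *AAAI*, 2021.

[16] W. Li, F. Liu and L. Shi. Shallow ReLU$^s$ networks in $L^p$-type and Sobolev spaces: approximation and path-norm controlled generalization. arXiv:2605.18468.

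[17] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[18] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

[19] A. Rudi and L. Rosasco. Generalization properties of learning with random features. *NeurIPS*, 2017.

[20] J. Traub, G. Wasilkowski and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

[21] J. Zimmert, H. Luo and C.-Y. Wei. Beating stochastic and adversarial semi-bandits optimally and simultaneously. *ICML*, 2019.

# Appendix

## A Proofs in Section 4

### A.1 Proof of Lemma 4.2

We represent large values of $a$ with more neurons than small ones. Let $k(v)=\min\{\ell\ge0:|a(v)|^{p-1}\le2^\ell\}$, and set

$$w_j^*=\frac{a(v_j)}{m_{k(v_j)}}\quad\text{if }k(v_j)\le I\text{ and }j\le m_{k(v_j)},\qquad w_j^*=0\quad\text{otherwise}.$$

For every function $F$ with $aF\in L^1(\pi)$,

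$$\mathbb E\sum_jw_j^*F(v_j)=\int_{\{k(v)\le I\}}aF\,d\pi. \tag{8}$$

**Approximation.** On $\{k(v)>I\}$ we have $|a|\le\epsilon|a|^p$. So (8) gives $|\mathbb Ef_{w^*}(x)-f^*(x)|\le\epsilon$.

Since $(p-1)(p'-2)=2-p$, we have $m_{k(v)}\ge\epsilon^{-2}|a(v)|^{2-p}$ whenever $k(v)\le I$. Thus every nonzero coefficient satisfies $|w_j^*|\le\epsilon^2|a(v_j)|^{p-1}\le\epsilon$. By (8), $\mathbb E\sum_j(w_j^*)^2\le\epsilon^2$. The terms $w_j^*\phi(x,v_j)$ are independent, so Bernstein's inequality gives $\mathbb E|f_{w^*}(x)-f^*(x)|^q\lesssim\epsilon^q$ for each $x$.

**Domination by the potential.** Suppose $w_j^*\ne0$. Then $\ell(j)\le k(v_j)$, and hence

$$s_j\le1+2|a(v_j)|^{p-1},\qquad b:=|w_j^*|/c_j\le|a(v_j)|.$$

For all real $z$ we have $bz\le\frac12e^{2z}+\frac b2(\log b)_+$. Use this with $z=|\theta_j|-s_j$ when that number is positive. In either case we obtain

$$|w_j^*\theta_j|\le\tfrac12\Psi_j(\theta_j)+|w_j^*|\big(s_j+(\log|a(v_j)|)_+\big).$$

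Let $D$ be the sum over $j$ of the last term. Then $\|w^*\|_1\le D$ and $\langle w^*,\theta\rangle\le\frac12\Phi(\theta)+D$. By (8) and $(\log z)_+\le z^{p-1}/(p-1)$, we have $\mathbb ED\le3+1/(p-1)$. Apply Markov's inequality to $D$ and to $\|f_{w^*}-f^*\|_{q,\rho}^q$. ∎

### A.2 Proof of Lemma 4.3

Put $d(z)=\max\{1,1-z\}$. The function $u$ is $C^1$, and

$$u\ge d^{-2},\qquad(\log u)'=2/d,\qquad u''\le6u/d^2\quad(z\neq0).$$

If $|z'-z|\le d(z)/2$, then $d(z')\ge d(z)/2$ and so $u(z')\le e^2u(z)$. Since $12e^2<90$, Taylor's formula gives

$$u(z+\Delta)\le u(z)+u'(z)\Delta+90\,u(z)\Delta^2/d(z)^2\qquad\text{for }|\Delta|\le d(z)/2.$$

Let $d_j=d(|\theta_j|-s_j)$, the smaller of $d(\theta_j-s_j)$ and $d(-\theta_j-s_j)$. Applying the last inequality to both terms of $\Psi_j$ gives

$$\Psi_j(\theta_j+\Delta)\le\Psi_j(\theta_j)+w_j\Delta+90\,\Psi_j(\theta_j)\Delta^2/d_j^2\qquad\text{for }|\Delta|\le d_j/2. \tag{9}$$

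We also have $Z\Psi_j(\theta_j)\ge d_j^{-2}$ and $1\le d_j\le1+s_j\le2/\epsilon$.

We may assume $g\ne0$. Since $(1-e^{-z})^{-1}\le1+1/z$ for $z>0$,

$$\frac{|g|}{P_j}\le|g|+\frac{\eta}{Z\Psi_j(\theta_j)}\le|g|+\eta d_j^2\le\frac{d_j}2,$$

where the last step uses $|g|\le1/4$ and $\eta\le\epsilon/8$. So (9) applies to $\Delta_j=\theta_j^+-\theta_j$. This increment satisfies

$$\mathbb E\Delta_j=g\phi(x,v_j),\qquad\mathbb E\Delta_j^2\le g^2/P_j\le d_j^2\,(g^2+\eta|g|).$$

Take expectations in (9) and sum over $j$. The bound on evaluations follows from $P_j\le|g|Z\Psi_j(\theta_j)/\eta$. ∎

### A.3 Proof of Lemma 4.4

Draw all the $\hat r_i$ in advance. Each probe lies in $[-3R,3R]$ and has mean $r$. Thus $\operatorname{Var}\hat r_i\le4^{-i}$, and Hoeffding's inequality gives $\mathbb E|\hat r_i-r|^{q-2}\le C2^{-i(q-2)}$.

Put $h_i=((|\hat r_i|+2^{-i})/6R)^{q-2}\le1$. Stage $i$ is passed with probability at most $\mathbb Eh_i$. This proves both upper bounds, the one in (3) being the case $i=I$.

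For the lower bound, note that $\alpha=\mathbb E\min_ih_i$. By Chebyshev's inequality,

$$\sum_{i:\,2^{-i}<|r|/4}\mathbb P\big(|\hat r_i|<|r|/2\big)\le\sum_{i:\,2^{-i}<|r|/4}\frac{4\cdot4^{-i}}{r^2}\le\frac13.$$

So with probability at least $2/3$ we have $|\hat r_i|+2^{-i}\ge|r|/4$ for all $i$. Therefore $\alpha\ge\frac23(|r|/24R)^{q-2}$. ∎

## B Proofs in Section 5

### B.1 Proof of Lemma 5.1

Let $\mathbb E_0$ denote expectation for a fair coin. For tosses $z_1,z_2,\dots$ put

$$\Lambda_{t,k}=\prod_{i\le k}(1+tz_i),\qquad\Lambda_t=\Lambda_{t,N},\qquad\bar\Lambda=\int\Lambda_t\,d\nu\ge\tfrac12.$$

Since $\int t\,d\nu=0$, we have $\hat t=(A_1+A_2)/\bar\Lambda$, where

$$A_1=\int t\,(\min\{\Lambda_t,3\}-1)\,d\nu,\qquad A_2=\int t\,(\Lambda_t-3)_+\,d\nu.$$

By Cauchy–Schwarz, $A_2^2\le\bar\Lambda\int t^2(\Lambda_t-3)_+\,d\nu$. Hence

$$\mathbb E\hat t^{\,2}=\mathbb E_0[\bar\Lambda\,\hat t^{\,2}]\le4\,\mathbb E_0A_1^2+2\int t^2\,\mathbb E_0(\Lambda_t-3)_+\,d\nu. \tag{10}$$

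**Step 1: One toss.** Let $F$ have a Lipschitz derivative on $[0,\infty)$, with $F(1)=0$ and $0\le F''\le K\mathbf 1_{[b,3]}$. One fair toss replaces $\Lambda$ by $\Lambda(1\pm t)$, which raises the mean of $F$ by at most $Kt^2\Lambda^2/2$. Since $|t|\le1/4$, the mean is unchanged unless $4b/5\le\Lambda\le4$. Summing up to time $N$ gives

$$\mathbb E_0F(\Lambda_t)\le8Kt^2\,\mathbb E_0\sum_{k<N}\mathbf 1\{4b/5\le\Lambda_{t,k}\le4\}. \tag{11}$$

**Step 2: The first term.** Take $F(z)=(z-1)^2$ on $[0,3]$, continued by its tangent line. Then $K=2$, and (11) gives $\mathbb E_0(\min\{\Lambda_t,3\}-1)^2\le16t^2\,\mathbb E_0N$. Also $\int t^2d\nu\le\frac83\delta4^L\le\sqrt{2\delta}$. By Minkowski's inequality,

$$\mathbb E_0A_1^2\le16\Big(\int t^2\,d\nu\Big)^2\mathbb E_0N\le32\,\delta\,\mathbb E_0N.$$

**Step 3: Few scales are active at once.** We claim that, for any $k$ tosses, at most five $t$ in the support of $\nu$ satisfy $8/5\le\Lambda_{t,k}\le4$. With $S=\sum_{i\le k}z_i$,

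$$\log\Lambda_{t,k}=S\,A(t)-k\,B(t),\qquad A(t)=\operatorname{artanh}t,\quad B(t)=-\tfrac12\log(1-t^2).$$

Any such $t$ has the sign of $S$, so we may assume $S>0$ and $t>0$. On $(0,1/4]$, both $A(t)/t$ and $2B(t)/t^2$ lie in $[1,16/15]$.

Let $t_*$ be the largest such $t$. Then $kB(t_*)<SA(t_*)$, and for $t\le t_*/4$,

$$\frac{kB(t)}{SA(t)}\le\frac{B(t)/A(t)}{B(t_*)/A(t_*)}\le\Big(\frac{16}{15}\Big)^2\frac t{t_*}<\frac12.$$

For these $t$ we get $St/2\le\log\Lambda_{t,k}\le16St/15$. The condition $8/5\le\Lambda_{t,k}\le4$ then forces $0.44\le St\le2.78$, which holds for at most three powers of two. Adding $t_*$ and $t_*/2$ proves the claim.

**Step 4: The second term.** Take $F=0$ on $[0,2]$ with $F''=\mathbf 1_{[2,3]}$, so that $F(z)\ge(z-3)_+$. We have $t^4\nu(\{t\})=\delta$ at each nonzero atom. By (11) and Step 3,

$$\int t^2\,\mathbb E_0(\Lambda_t-3)_+\,d\nu\le40\,\delta\,\mathbb E_0N.$$

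Now (10) gives $\mathbb E\hat t^{\,2}\le208\,\delta\,\mathbb E_0N$. Finally, $\mathbb EN\ge\nu(\{0\})\,\mathbb E_0N\ge\frac12\mathbb E_0N$. ∎

### B.2 Proof of Proposition 5.3

It suffices to treat $q=2$. Let $\rho$ be uniform on $\{\pm1\}^M$ and $f^*=\sum_jw_jx_j$. This target satisfies (1) if $M^{1/p'}\|w\|_p\le1$. If $\sigma>0$, let the noise have density proportional to $e^{-\sqrt2|z|/\sigma}$, which has variance $\sigma^2$.

Let $\mathbb P_w$ be the law of the learner's transcript, and let $N_j$ be the number of distinct entries it reads in column $j$. Let $\mathbb P_w^j$ be the law obtained when the answers in column $j$ are replaced by independent fair signs and the labels are left unchanged. This law does not depend on the sign of $w_j$.

Condition on all labels and all other columns. Under $\mathbb P_w$, the entries $x_{ij}$ are then independent with means $\tanh b_i$, where $|b_i|\le\sqrt2|w_j|/\sigma$. The Kullback–Leibler divergences between such a sign and a fair sign are $\log\cosh b_i$ and $b_i\tanh b_i-\log\cosh b_i$. Both are at most $b_i^2/2$. The chain rule and Pinsker's inequality give

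$$\mathrm{TV}(\mathbb P_w,\mathbb P_w^j)^2\le\frac{w_j^2}{2\sigma^2}\min\{\mathbb E_wN_j,\ \mathbb E_w^jN_j\}. \tag{12}$$

In both constructions below, we guess the sign of $w_j$ by the sign of $\langle\hat f,x_j\rangle_\rho$.

**Dense targets.** Let $M=\lfloor\epsilon^{-2}/20\rfloor$ and let $w$ be uniform on $\{\pm1/M\}^M$. If $\|\hat f-f^*\|_{2,\rho}\le\epsilon$, Bessel's inequality shows that at most $\epsilon^2M^2\le M/20$ guesses are wrong. So the expected fraction of wrong guesses is at most $0.3$.

Under $\mathbb P_w^j$, averaged over $w$, guess $j$ is wrong with probability at least $1/2$. Average (12) over $w$ and $j$, and use $N_j\le n$ and $\sum_jN_j\le Q$. This gives

$$0.2^2\le\frac{\min\{n,Q/M\}}{2\sigma^2M^2}.$$

Hence $n\gtrsim\sigma^2\epsilon^{-4}$ and $Q\gtrsim\sigma^2\epsilon^{-6}$.

**Sparse targets.** Let $M=\lfloor(2\epsilon)^{-p'}\rfloor$ and $f^*=\pm2\epsilon x_J$, with the sign and $J\in[M]$ uniform. Here $\mathbb P_w^J$ is one law $\mathbb P_0$, which depends on neither $J$ nor the sign. Success implies a correct guess at $J$, while under $\mathbb P_0$ that guess is correct with average probability at most $1/2$. The average of $\mathrm{TV}(\mathbb P_w,\mathbb P_0)$ is therefore at least $1/4$. By (12),

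$$\frac1{16}\le\frac{2\epsilon^2}{\sigma^2}\cdot\frac QM,$$

so $Q\gtrsim\sigma^2\epsilon^{-2-p'}$.

For every $\sigma\ge0$, the laws $\mathbb P_w$ and $\mathbb P_0$ agree until column $J$ is first read. Thus $\mathrm{TV}(\mathbb P_w,\mathbb P_0)\le\mathbb P_0(N_J\ge1)$. Averaging over $J$ gives $m\ge M/4$. ∎

### B.3 Proof of Proposition 3.4

We may assume $Q\le\epsilon^{-6}$. Put

$$K=\lfloor\epsilon^{-2}/320\rfloor,\qquad M=\lceil K^{2p'/(p'+2)}\rceil,\qquad\tau=\tfrac12(2M)^{-1/p'}.$$

An input is a pair $(x',x'')$ with independent coordinates. The vector $x'$ is uniform on $\{\pm1\}^K$. The $M$ coordinates of $x''$ are centered Gaussians of variance $s^2=1/(16\log(1/\epsilon))$, clipped to $[-1,1]$. The features are the coordinates, and $\pi$ spreads mass $1/2$ uniformly over each of the two blocks. For independent uniform $b\in\{\pm1\}^K$ and $J\in[M]$, let

$$f^*(x)=\frac1{4K}\sum_{k=1}^Kb_kx_k'+\tau x_J''.$$

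Each of the two terms has $\mathcal F_{p,\pi}$ norm at most $1/2$. As in Appendix B.2, a successful learner guesses the signs $b_k$ with an expected error fraction of at most $0.3$.

Remove the clipping in column $J$ of the training data. This alters the data with probability at most $2Q\epsilon^8\le0.01$, so the error fraction remains at most $0.31$. Apply Fano's inequality to each $b_k$. It shows that the mutual information between $b$ and the observations, given $J$ and the evaluation pattern, is $\gtrsim K$.

Because the pattern is oblivious, the observations from different samples are independent given $b$, $J$ and the pattern. The mutual information is thus at most the sum of the contributions of the individual samples. There are two kinds.

- If $x_J''$ is read, reveal the whole input. The label then takes at most $K+1$ values, so the sample contributes at most $\log(K+1)$. Since $J$ is independent of the pattern, the expected number of such samples is at most $Q/M$.
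- Otherwise, suppose $k$ entries of $x'$ are read. Their contribution to the label has variance $k/(16K^2)$, and it is observed through independent noise with a Gaussian component of variance $\tau^2s^2$. By the capacity bound for the Gaussian channel, the sample contributes at most $k/(32K^2\tau^2s^2)$.

Consequently,

$$K\lesssim Q\log(1/\epsilon)\Big(\frac1M+\frac{M^{2/p'}}{K^2}\Big)\lesssim\frac{Q\log(1/\epsilon)}M.$$

Since $KM\asymp\epsilon^{-4-2(p'-2)/(p'+2)}$, the proposition follows. ∎
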